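\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\sprod}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}

\title{Sparse Recovery for Analog Signals\\ by a Single Test Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Bodmann, Flinth and Kutyniok on compressed sensing for analog signals says that a dual certificate guarantees recovery by atomic norm minimization in a reproducing kernel Hilbert space. The known argument examines an optimal decomposition of a competing signal, and obtains that decomposition from weak-$*$ compactness. We give a proof of a few lines which needs no such decomposition. It applies H\"older's inequality to a large multiple of the certificate plus an orthogonal projection of the competitor. The same device gives the error bound for noisy measurements. One hypothesis in the printed theorem needs a correction, and we determine the weakest possible one.
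\end{abstract}

\section{Introduction}

Many recovery guarantees in compressed sensing rest on a \emph{dual certificate}: a combination of the measurement vectors which matches the signs of the coefficients on their support and has modulus less than one elsewhere. For $\ell_1$-minimization it is easy to see why this works. A competing vector comes with its coordinates, and any coordinate off the support makes H\"older's inequality strict.

An analog signal does not come with coordinates. In the model of Bodmann, Flinth and Kutyniok \cite{BFK} it belongs to a reproducing kernel Hilbert space, and its atomic norm is an infimum over all measures that synthesize it from kernel functions. A bandlimited function, for instance, is unchanged if we add to such a measure another one whose spectrum lies outside the band. To imitate the discrete argument, one first has to prove that a best measure exists.

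In this paper, we show that this step can be left out.

\subsection{Desiderata for a Proof}

We ask three things of a proof of the recovery theorem \cite[Theorem 1]{BFK}.
\begin{itemize}
\item[(D1)] \emph{Full generality.} It should allow an infinite dimensional signal space, a non-compact domain and infinitely many measurements.
\item[(D2)] \emph{Elementary tools.} It should start from the definition of the atomic norm and use no existence theorem for optimal measures, no weak topology and no strong duality.
\item[(D3)] \emph{One mechanism.} The argument for exact recovery should also give the error bound under noise.
\end{itemize}

\subsection{Related Work}

For certificates in the discrete setting see Fuchs \cite{Fuchs}, and for atomic norms as regularizers see \cite{CRPW}. Versions of the recovery theorem for measures are due to de Castro and Gamboa \cite[Lemma 1.1]{dCG}, Cand\`es and Fernandez-Granda \cite[Appendix A]{CFG}, and Duval and Peyr\'e \cite[Proposition 3]{DP}. There the unknown is itself a measure, so the question of decomposing it does not arise.

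The shortest argument for atomic norms that we know is that of Tang, Bhaskar, Shah and Recht \cite[Proposition 2.4]{TBSR}, of which \cite{BFK} gives a version satisfying (D1). If $\psi$ is the certificate and $\mu$ is an optimal decomposition of a competing solution, then $\int(1-|\psi|)\,d|\mu|=0$, which locates the support of $\mu$. This step is short, but it presupposes $\mu$. Its existence is \cite[Lemma 1]{BFK}; see also \cite[Lemma 2.4]{Flinth}. That lemma combines the Riesz--Markov--Kakutani theorem, the Banach--Alaoglu theorem, weak-$*$ closedness of the constraint and lower semicontinuity of the norm. Thus (D2) is not met. The error bound \cite[Theorem 3]{BFK} is obtained by a separate argument, which moves the mass of a measure onto the support of the signal.

In finite dimensions, optimality and uniqueness have also been described through the face of the unit ball exposed by the certificate \cite{FJSF,HKS,FNP}. These results allow more general regularizers, but do not address (D1).

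\subsection{Our Contribution}

Let $g$ be a competing solution, and let $h$ be its component orthogonal to the kernel functions that make up the signal. By the reproducing property, $h$ vanishes wherever $|\psi|=1$. Adding $h$ to a large multiple of $\psi$ therefore barely increases the supremum norm. However, it increases the inner product with $g$ by $\norm{h}^2$. H\"older's inequality then forces $h=0$. This is the whole uniqueness proof (Theorem \ref{th:main}), and a quantitative form of it gives the error bound (Theorem \ref{th:error}).

The estimate for the supremum norm is classical. It is the one behind Kolmogorov's criterion for best uniform approximation \cite{Kol} and Danskin's formula for the derivative of a maximum \cite{Dan}. The link between derivatives of a norm and faces of the dual ball is also standard. What we add is the choice of test function, which makes the theory of optimal decompositions unnecessary here.

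The statements in \cite{BFK} need two corrections. Linear independence must be assumed for the \emph{measured} kernel functions, as it is in \cite{dCG} (Example \ref{ex:rank}). Proposition \ref{prop:sharp} shows that our method gives the printed conclusion in every case in which it is true. In the stability bounds, one term must be enlarged (Example \ref{ex:factor}). We do not revisit the constructions of particular certificates in \cite[Section 4]{BFK}.

\subsection{Outline}

Section \ref{sec:setting} contains the definitions. Section \ref{sec:rec} proves the recovery theorem, discusses its hypothesis, and then treats noise.

\section{Kernel Functions and Atomic Norms}\label{sec:setting}

Throughout, $\calX$ is a locally compact Hausdorff space and $\calH$ is a separable Hilbert space of continuous functions on $\calX$ with a unit-norm reproducing kernel. That is,
\[
u(x)=\sprod{u,K_x},\qquad \norm{K_x}=1\qquad (u\in\calH,\ x\in\calX).
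\]
In particular $\norm{u}_\infty\le\norm{u}$. We write $\calC_0(\calX)$ for the continuous functions vanishing at infinity. The modulus of such a function attains a maximum on each nonempty closed set.

This setting contains that of \cite[Lemma 1 and Definition 5]{BFK}. There $\calH\cap\calC_0(\calX)$ is assumed to be dense in $\calH$, so each $u\in\calH$ is a uniform limit of continuous functions.

Let $\calM(\calX)$ be the space of regular complex Borel measures, with the norm $\norm{\mu}_{TV}=|\mu|(\calX)$. The vector $K*\mu=\int K_x\,d\mu(x)$ is determined by
\begin{equation}\label{eq:synth}
\sprod{K*\mu,u}=\int_\calX\overline{u}\,d\mu\qquad(u\in\calH).
\end{equation}

\begin{definition}
The \emph{atomic norm} of $g\in\calH$ is
\[
\norm{g}_A=\inf\{\norm{\mu}_{TV}:\ \mu\in\calM(\calX),\ K*\mu=g\}\in[0,\infty].
\]
A measure attaining the infimum is an \emph{atomic decomposition} of $g$.
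\end{definition}

Bounding \eqref{eq:synth} by $\norm{\mu}_{TV}\norm{u}_\infty$ and taking the infimum gives H\"older's inequality: if $\norm{g}_A<\infty$, then
\begin{equation}\label{eq:holder}
|\sprod{g,u}|\le\norm{g}_A\norm{u}_\infty\qquad(u\in\calH).
\end{equation}

\section{Sparse Recovery by a Test Function}\label{sec:rec}

The measurement is a linear contraction $M:\calH\to\calH'$ into a Hilbert space. If $Mg=(\sprod{g,M_i})_{i\in I}$ for a Bessel family $(M_i)_{i\in I}$, then $(\ker M)^\perp$ is the closed linear span of the $M_i$.

\subsection{Main Sparse Recovery Result}

We wish to recover $f$ by solving
\begin{equation}
\min\norm{g}_A\quad\text{subject to}\quad Mg=Mf. \tag{$\calP_A$}
\end{equation}

\begin{theorem}\label{th:main}
Let $f=\sum_{j=1}^s c_jK_{x_j}$ with distinct points $x_j$ and nonzero $c_j\in\C$. Suppose that $\psi\in(\ker M)^\perp\cap\calC_0(\calX)$ satisfies
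\begin{itemize}
\item[(i)] $\norm{\psi}_\infty=1$,
\item[(ii)] $\psi(x_j)=c_j/|c_j|$ for $j=1,\dots,s$,
\item[(iii)] $|\psi(x)|<1$ for $x\notin\{x_1,\dots,x_s\}$.
\end{itemize}
Then $\sum_j c_j\delta_{x_j}$ is an atomic decomposition of $f$, the signal $f$ solves $(\calP_A)$, and every solution lies in $V=\operatorname{span}\{K_{x_1},\dots,K_{x_s}\}$. If $(MK_{x_j})_{j=1}^s$ is linearly independent, then $f$ is the only solution.
\end{theorem}

\begin{proof}
Put $a=\norm{c}_1$, so that $\norm{f}_A\le a$. If $Mg=Mf$, then (i), (ii) and \eqref{eq:holder} give
\[
a=\sprod{f,\psi}=\sprod{g,\psi}\le\norm{g}_A .
\]
Hence $\norm{f}_A=a$ and $f$ is a solution.

Let $g$ be any solution and $h$ its orthogonal projection onto $V^\perp$. Then $h(x_j)=0$ for all $j$, and $\sprod{g,h}=\norm{h}^2$. Fix $\eta>0$. The closed set $\{|h|\ge\eta\}$ contains no $x_j$, so by (iii) and $\psi\in\calC_0(\calX)$ we have $|\psi|\le\lambda$ on it for some $\lambda<1$. With $N=\norm{h}/(1-\lambda)$, the function $|N\psi+h|$ is at most $N\lambda+\norm{h}=N$ on this set, and at most $N+\eta$ off it. By \eqref{eq:holder},
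\[
Na+\norm{h}^2=\sprod{g,N\psi+h}\le a(N+\eta).
\]
Thus $\norm{h}^2\le a\eta$ for all $\eta>0$, so $h=0$ and $g\in V$. If the $MK_{x_j}$ are linearly independent, then $M$ is injective on $V$, and $g=f$.
\end{proof}

The first paragraph of the proof is the usual weak duality argument, as in \cite{TBSR}. The second replaces both the existence lemma and the analysis of the support.

\begin{remark}
The existence lemma is not hidden in the proof, since it is false under our assumptions. Take $\calX=\{1,2,\dots\}$ and identify $\calH$ with $\C^2$ so that $K_n=(\cos\frac1n,\sin\frac1n)$. The vector $g=(1,0)$ equals $\alpha_nK_n+\beta_nK_1$ with $\alpha_n\to1$ and $\beta_n\to0$, so $\norm{g}_A\le1$. But $K*\mu=g$ implies $1=\sum_n\mu(\{n\})\cos\frac1n<\norm{\mu}_{TV}$.
\end{remark}

\subsection{The Independence Hypothesis}

In \cite[Theorem 1]{BFK}, independence is required of $(K_{x_j})$ in place of $(MK_{x_j})$. The last step of the proof given there needs the latter. The following instance of an observation in \cite[Section 1.3]{dCG} shows that the former is not enough.

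\begin{example}\label{ex:rank}
Let $\calX=\{1,2\}$ and $\calH=\C^2$, so that $K_1,K_2$ is the standard basis and $\norm{\cdot}_A=\norm{\cdot}_1$. Let $Mg=(g(1)+g(2))/\sqrt2$. Then $f=\psi=(1,1)$ satisfies (i)--(iii), yet $(2,0)$ also solves $(\calP_A)$.
\end{example}

The correction costs nothing when there is a certificate for every sign pattern. Indeed, if $\sum_jd_jK_{x_j}\in\ker M$, then pairing it with a certificate satisfying $d_j\overline{\psi(x_j)}=|d_j|$ gives $\norm{d}_1=0$. This covers the application to super-resolution in \cite[Example 3]{BFK}.

For a single certificate, the exact condition comes from running the same proof over the reals. For finite dimensional criteria of this kind, see \cite{HKS,FNP}.

\begin{proposition}\label{prop:sharp}
Let $f$ and $\psi$ be as in Theorem \ref{th:main}, with no independence assumed. Then $f$ is the only solution of $(\calP_A)$ if and only if $M$ is injective on the real span $V_\R$ of $c_1K_{x_1},\dots,c_sK_{x_s}$.
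\end{proposition}

\begin{proof}
Suppose that $v=\sum_jt_jc_jK_{x_j}\ne0$ lies in $\ker M$, with real $t_j$ scaled so that $|t_j|<1$. Then $f+v$ has the same measurements and the same certificate as $f$. By Theorem \ref{th:main} it is a second solution.

Conversely, let $g$ be a solution and $h$ its component orthogonal to $V_\R$ for the inner product $\re\sprod{\cdot,\cdot}$. Then $\re(\overline\psi h)$ vanishes at each $x_j$. Fix $\eta>0$. As before, $|N\psi+h|\le N$ on the closed set $\{\re(\overline\psi h)\ge\eta\}$ for all large $N$. Off this set, again for large $N$,
\[
|N\psi+h|^2\le N^2+2N\eta+\norm{h}^2\le(N+2\eta)^2 .
\]
Hence $Na+\norm{h}^2=\re\sprod{g,N\psi+h}\le a(N+2\eta)$, where $a=\norm{c}_1$. So $h=0$ and $g-f\in V_\R\cap\ker M$.
\end{proof}

\subsection{Stability and Robustness}

We now turn to (D3). Let $\calX$ be metric, let $J$ be nonempty and at most countable, and let
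\[
f=\sum_{j\in J}c_jK_{x_j}+K*\mu_c,\qquad c\in\ell^1(J),\quad \mu_c\in\calM(\calX).
\]
Given data $b$ with $\norm{Mf-b}\le\epsilon$, we call $g$ \emph{feasible} if $\norm{Mg-b}\le\epsilon$. The program $(\calP_\epsilon)$ minimizes $\norm{g}_A$ over feasible $g$. The program $(\calP_\Delta)$ minimizes $\norm{\mu}_{TV}$ over finitely supported $\mu$ for which $K*\mu$ is feasible.

Fix $\delta>0$ and $0<\lambda<1$, and let $S_\delta$ be the union of the open balls $U_\delta(x_j)$. For a unimodular sequence $\omega$, let $\Theta_\omega$ be the set of $\nu\in\calH'$ such that $M^*\nu\in\calC_0(\calX)$ and
\[
M^*\nu(x_j)=\omega_j\ \ (j\in J),\qquad\norm{M^*\nu}_\infty\le1,\qquad|M^*\nu|\le\lambda\ \text{ off }S_\delta .
\]
Following \cite{BFK}, put $C=\sup_\omega\inf_{\nu\in\Theta_\omega}\norm{\nu}$, and assume $C<\infty$. Each $\Theta_\omega$ is closed and convex, so it contains some $\nu$ with $\norm{\nu}\le C$. We denote the corresponding function $M^*\nu$ by $\psi_\omega$. Then $1\le\norm{\psi_\omega}\le C$, and every feasible $g$ satisfies
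\begin{equation}\label{eq:noise}
|\sprod{g-f,\psi_\omega}|=|\sprod{Mg-Mf,\nu}|\le2C\epsilon .
\end{equation}
Let $\psi=\psi_\omega$ for a sequence with $c_j\overline{\omega_j}=|c_j|$. We have
\[
\re\sprod{f,\psi}\ge\norm{c}_1-\norm{\mu_c}_{TV}\ge\norm{f}_A-2\norm{\mu_c}_{TV}.
\]
Together with \eqref{eq:noise}, this gives for every feasible $g$
\begin{equation}\label{eq:gap}
\re\sprod{g,\psi}\ge\norm{f}_A-E,\qquad E:=2C\epsilon+2\norm{\mu_c}_{TV}.
\end{equation}

The concentration estimate follows at once, by the argument of \cite[Theorem 2]{BFK}.

\begin{theorem}\label{th:conc}
If $\mu_*$ is an atomic decomposition of a solution of $(\calP_\epsilon)$, then
\[
|\mu_*|(S_\delta)\ge\norm{f}_A-\frac{E}{1-\lambda}.
\]
\end{theorem}

\begin{proof}
Since $\norm{\mu_*}_{TV}\le\norm{f}_A$, inequality \eqref{eq:gap} gives
\[
\norm{f}_A-E\le\int|\psi|\,d|\mu_*|\le\lambda\norm{f}_A+(1-\lambda)|\mu_*|(S_\delta).\qedhere
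\]
\end{proof}

For the error bound we return to the test function $N\psi+h$. As in \cite{CFG2,BFK}, further certificates are used to control the error on the support. Put
\[
\rho=\sup\{\norm{K_x-K_{x_j}}:\ j\in J,\ x\in U_\delta(x_j)\}.
\]

\begin{theorem}\label{th:error}
If $g$ is feasible and $\norm{g}_A\le\norm{f}_A+\gamma$ with $\gamma\ge0$, then
\begin{equation}\label{eq:error}
\norm{g-f}\le\frac{2(E+\gamma)}{1-\lambda}+(C+1)\rho\norm{g}_A .
\end{equation}
If $\dist(b,\ran M)<\epsilon$, then every minimizing sequence $(\mu^n)$ of $(\calP_\Delta)$ satisfies
\begin{equation}\label{eq:limsup}
\limsup_{n\to\infty}\norm{K*\mu^n-f}\le\frac{2E}{1-\lambda}+(C+1)\rho\norm{f}_A .
\end{equation}
\end{theorem}

\begin{proof}
Assume $g\ne f$ and put $u=(g-f)/\norm{g-f}$. Each $u(x_j)$ lies in the closed unit disc, so it is the midpoint of two unimodular numbers $\omega_j'$ and $\omega_j''$. The function
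\[
h=u-\tfrac12(\psi_{\omega'}+\psi_{\omega''})
\]
vanishes at every $x_j$ and has $\norm{h}_\infty\le2$. Thus $|\sprod{f,h}|\le2\norm{\mu_c}_{TV}$, and \eqref{eq:noise} gives
\begin{equation}\label{eq:split}
\norm{g-f}=\sprod{g-f,u}\le E+\re\sprod{g,h}.
\end{equation}
On $U_\delta(x_j)$ we have $|h(x)|=|\sprod{h,K_x-K_{x_j}}|\le(C+1)\rho$. Off $S_\delta$ we have $|h|\le1+\lambda$. Choose $N=(1+\lambda)/(1-\lambda)$, so that $N\lambda+1+\lambda=N$. Then $\norm{N\psi+h}_\infty\le N+(C+1)\rho$, and \eqref{eq:gap} and \eqref{eq:holder} yield
\[
N(\norm{f}_A-E)+\re\sprod{g,h}\le\re\sprod{g,N\psi+h}\le\big(N+(C+1)\rho\big)\norm{g}_A .
\]
Hence $\re\sprod{g,h}\le N(E+\gamma)+(C+1)\rho\norm{g}_A$. Inserting this in \eqref{eq:split} proves \eqref{eq:error}, because $N+1=2/(1-\lambda)$.

For \eqref{eq:limsup}, it remains to show that the optimal value of $(\calP_\Delta)$ is at most $\norm{f}_A+\gamma$ for each $\gamma>0$. The kernel functions span a dense subspace, so some finite combination $g_0$ of them has $\norm{Mg_0-b}<\epsilon$. For small $\theta>0$, the vector $(1-\theta)f+\theta g_0$ satisfies the constraint strictly and equals $K*\mu$ with $\norm{\mu}_{TV}<\norm{f}_A+\gamma$.

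The map $x\mapsto K_x$ is continuous, since $\norm{K_x-K_y}^2=2-2\re K_y(x)$. Given $r>0$, separability of $\calH$ therefore gives a countable Borel partition $(B_k)$ of $\calX$ and points $y_k\in B_k$ with $\norm{K_x-K_{y_k}}\le r$ on $B_k$. The measure $\mu'=\sum_{k\le n}\mu(B_k)\delta_{y_k}$ has $\norm{\mu'}_{TV}\le\norm{\mu}_{TV}$ and
\[
\norm{K*\mu'-K*\mu}\le r\norm{\mu}_{TV}+\sum_{k>n}|\mu|(B_k).
\]
So $K*\mu'$ is feasible for small $r$ and large $n$.
\end{proof}

\begin{remark}
Let $J$ be finite. Then $\rho\le\epsilon$ for all small $\delta$. Since $C\ge1$ and $\epsilon>0$, inequality \eqref{eq:limsup} implies for large $n$ that
\begin{equation}\label{eq:old}
\norm{K*\mu^n-f}\le2C\epsilon+(C+1)\Big(\epsilon\norm{f}_A+\norm{\mu_c}_{TV}+\frac{E}{1-\lambda}\Big),
\end{equation}
which is the form of \cite[Theorem 3]{BFK}. The condition $\dist(b,\ran M)<\epsilon$ holds whenever $\norm{Mf-b}<\epsilon$. It is not stated in \cite{BFK}. We use it to justify the feasibility of finitely supported approximations, which is asserted there, and we do not claim \eqref{eq:limsup} without it. The bound \eqref{eq:error} does not need it.
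\end{remark}

In \cite{BFK}, Theorem \ref{th:conc} and \eqref{eq:old} appear with $2C\epsilon+\norm{\mu_c}_{TV}$ in place of $E$, because the contribution of $\mu_c$ to $\sprod{f,\psi}$ is omitted. Both bounds fail with that smaller value.

\begin{example}\label{ex:factor}
Let $\calX=\{1,2,3\}$ with the discrete metric, $\calH=\C^3$, $\delta\le1$ and $\epsilon=0$. For $t>1$, let $M$ be the orthogonal projection whose kernel is spanned by $(t-1,1,-t)$. Take $f=(t-1)K_1+K*\delta_2$, so that $\norm{f}_A=t$, $\norm{\mu_c}_{TV}=1$ and $S_\delta=\{1\}$. With $\lambda=(t-1)/(t+1)$, the unimodular multiples of $(1,-\lambda,\lambda)$ show that $C\le\sqrt3$.

The entries of each feasible vector sum to $t$, so $f_*=tK_3$ is a solution. Its decomposition has no mass in $S_\delta$, whereas the smaller value would give mass at least $(t-1)/2$. Also $\norm{f_*-f}\ge\sqrt2\,(t-1)$, whereas the smaller value in \eqref{eq:old} would give at most $(1+\sqrt3)(t+3)/2$. These are incompatible for $t=200$.
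\end{example}

\end{document}
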